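\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Plu}{\textnormal{Plu}}
\newcommand{\TR}{\textnormal{TR}}
\newcommand{\IRV}{\textnormal{IRV}}

\title{One Count for Three Phase Transitions:\\
A Short Proof for Plurality, the Two-Round System and IRV\\
in the Perturbed Culture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Durand (2025) proved that, in the Perturbed Culture with a fixed number $m\ge3$
of candidates, Plurality, the Two-Round System and Instant-Runoff Voting (IRV)
each undergo a phase transition. As the electorate grows, the probability of
coalitional manipulation tends exponentially fast to $1$ below a critical
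concentration of preferences, and to $0$ above it. The critical values are
$\frac{m-2}{3m-2}$, $\frac{m-3}{5m-3}$ and $0$, respectively. We give a short
proof that treats the three rules together. It compares the number of votes
available to a coalition in one round with the number it needs, and the three
critical values are instances of one formula. The argument works directly with
finite electorates and uses only Hoeffding's inequality. Away from the critical
value, it gives explicit bounds for every number of voters.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

By the Gibbard--Satterthwaite Theorem \cite{gibbard,satterthwaite}, a
non-dictatorial ordinal voting rule with at least three possible outcomes
sometimes rewards an insincere ballot. Rules can nevertheless be compared by how
often this happens. For large elections, a natural measure is the \emph{CM
rate}: the probability that some group of voters can obtain a winner they all
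prefer by \emph{coalitional manipulation} (CM).

Durand \cite{durand25} determined the limit of this rate for Plurality, the
Two-Round System and \emph{Instant-Runoff Voting} (IRV) in the \emph{Perturbed
Culture}, where a parameter $\theta$ gives extra weight to one ranking. For each
rule, the limit is $1$ below a critical value $\theta_c$ and $0$ above it. The
critical value of IRV is zero, which accounts for its resistance to
manipulation.

The proof analyzes each rule in a continuous profile, then returns to finite
electorates through three transfer lemmas. The return is delicate, because a
manipulation by fractional voters need not be feasible for real ones. For the
Two-Round System, it requires a notion of stable manipulation and estimates on
two neighborhoods, one of them uniform with respect to the other. Our purpose is
to prove the same theorem without this detour.

\subsection{Contributions}

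All three rules consist of rounds that keep the best $j$ out of $k$ candidates.
To eliminate the winner in such a round, a coalition has to raise $j$ candidates
to the winner's score, using the voters of a set that we call its \emph{pool}.
For the candidate favored by the model, expected supply equals expected need
when $\theta$ is
\[
\tau(k,j)=\frac{k-j-1}{2jk+k-j-1}.
\]
With $m$ candidates, the three critical values are $\tau(m,1)$, $\tau(m,2)$ and
$\tau(m,m-1)=0$.

The proof consists of two counting lemmas, each followed by an application of
Hoeffding's inequality. The first lemma shows, for the three rules at once, that
manipulation requires a large pool. The second turns a large pool into a
manipulation, subject to one more inequality when there is a runoff. It assigns
whole voters, so nothing has to be rounded or shown to be stable. Neither step
requires a separate determination of the sincere winner.

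The speed of convergence comes from the same computation. With $n$ voters, the
CM rate is at most $m2^m e^{-n(\theta-\theta_c)^2/2}$ if $\theta>\theta_c$, and
at least $1-3m\,e^{-n(\theta_c-\theta)^2/18}$ if $0\le\theta<\theta_c$
(Theorem~\ref{thm:main}).

\subsection{Related Work}

The phase transitions and their exponential speed are due to Durand
\cite{durand25}, and several of our ingredients come from that paper: adding up
the votes needed by two finalists, splitting a coalition between them, and using
Hoeffding's inequality. Its argument for IRV, based on the \emph{Super Condorcet
Winner}, is already short, and ours reduces to it for that rule. What we add is
a single inequality that contains this argument together with those for the
other two rules, and a subcritical proof that needs no transfer lemma. A sequel
\cite{durand26} recalls the three results with the original proof pattern and
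extends the analysis to many other rules.

For $\theta=0$, the limit CM rate was shown to be $1$ by Kim and Roush
\cite{kimroush} for Plurality with $m\ge3$, and by de Panafieu, Durand and
Perarnau \cite{panafieu} for the Two-Round System with $m\ge4$. The latter proof
allows an arbitrary sincere winner, as we do, and proceeds by approximating
fractional strategies near the uniform profile. The same paper uses integer
target scores in its study of IRV.

Giving a chosen opponent just enough votes to reach the runoff is a classical
strategy, used algorithmically by Zuckerman, Procaccia and Rosenschein
\cite{zuckerman}. Phase transitions in the size of the coalition are a different
question, studied by Mossel, Procaccia and R\'acz \cite{mossel} and by Xia
\cite{xia}.

\subsection{Limitations}

We make no claim about the critical regime $\theta=\theta_c$, and we do not
revisit the simulations or the empirical study of \cite{durand25}. The constants
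in our bounds are not optimized.

\subsection{Roadmap}

Section~\ref{sec:def} sets up the model, and Section~\ref{sec:pool} defines the
pool. Sections~\ref{sec:super} and~\ref{sec:sub} treat the two regimes.
Section~\ref{sec:main} collects the results, and Section~\ref{sec:future}
mentions open directions.

\section{Definitions and Notations}\label{sec:def}

\subsection{Profiles}

There are $n\ge1$ voters and a set $C=\{1,\dots,m\}$ of $m\ge2$ candidates. A
\emph{profile} $P$ gives each voter a strict ranking of $C$. A voter's
\emph{favorite} in $K\subseteq C$ is the member of $K$ that she ranks highest.
The \emph{score} $s(x,K)$ is the number of voters whose favorite in $K$ is $x$,
and $s(x)=s(x,C)$. These symbols, as well as the words ``prefers'' and
``favorite'', always refer to the sincere profile $P$.

\subsection{Voting Rules}

For $1\le j<k$, a \emph{$(k,j)$-round} starts with a set $K$ of $k$ candidates.
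Each ballot gives one vote to its highest member of $K$, and the $j$ candidates
with the most votes survive. Ties are broken by any rule. \emph{Plurality}
(\Plu) is a single $(m,1)$-round. The \emph{Two-Round System} (\TR), for
$m\ge3$, is an $(m,2)$-round followed by a $(2,1)$-round. \emph{IRV} consists of
$(k,k-1)$-rounds for $k=m,\dots,2$. Throughout, $f$ is one of these rules, and
$f(P)$ is the last survivor in $P$.

\subsection{Coalitional Manipulability}

The rule $f$ is \emph{coalitionally manipulable} (CM) in $P$ if some profile $Q$
satisfies $f(Q)\ne f(P)$ and differs from $P$ only for voters who prefer $f(Q)$
to $f(P)$.

\subsection{Perturbed Culture}

Let $\theta\in[0,1]$. In the \emph{Perturbed Culture} \cite{williamson}, the
voters are independent. Each one receives the \emph{reference ranking}
$1\succ\dots\succ m$ with probability $\theta$, and otherwise draws a ranking
uniformly at random.

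\subsection{CM Rate}

The \emph{CM rate} $\rho(f,m,n,\theta)$ is the probability that $f$ is CM in
this random profile. We estimate it with Hoeffding's inequality
\cite[Theorem~2]{hoeffding}: if $X$ is a sum of $n$ independent variables, each
with values in an interval of length $L$, then for $\varepsilon>0$ each of the
events $X\ge\mathbb{E}X+n\varepsilon$ and $X\le\mathbb{E}X-n\varepsilon$ has
probability at most $e^{-2n\varepsilon^2/L^2}$.

\section{The Pool}\label{sec:pool}

Suppose that a coalition wants to replace $w$ by $c$, and plans a round in which
a set $S$ containing $c$ survives while $w$ does not. Votes for $S$ can come
from the coalition itself, or from voters who support $S$ anyway.

\begin{definition}
Let $w\in K\subseteq C$ and $c\in S\subseteq K\setminus\{w\}$. The \emph{pool}
$U(K,S,c,w)$ is the set of voters who prefer $c$ to $w$ or whose favorite in $K$
belongs to $S$.
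\end{definition}

Write $k=|K|$ and $j=|S|$. A uniform ranking places $c$ above $w$ with
probability $\frac12$. For each $d\in S\setminus\{c\}$, it has favorite $d$ in
$K$ and places $w$ above $c$ with probability $\frac1{2k}$, by symmetry between
$c$ and $w$. These cases partition the pool. Define
\[
u=\frac12+\frac{j-1}{2k},\qquad p=\theta+\frac{1-\theta}{k}.
\]
Thus a uniform ranking falls in the pool with probability $u$. If $1\in K$, then
$p$ is the probability that a voter of the Perturbed Culture has favorite $1$
in~$K$. The whole proof turns on the sign of the \emph{surplus}
\begin{equation}\label{eq:surplus}
g=(1-\theta)u-jp=(1-\theta)\,\frac{k-j-1}{2k}-j\theta .
\end{equation}
As a function of $\theta$, it is affine, has slope at most $-j$, and vanishes at
$\tau=\tau(k,j)$. Therefore
\begin{equation}\label{eq:sign}
g\le-j(\theta-\tau)\quad\text{if }\theta\ge\tau,
\qquad
g\ge j(\tau-\theta)\quad\text{if }\theta\le\tau.
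\end{equation}

Let $\theta_c=\theta_c(f,m)$ be the value of $\tau$ for the first round of $f$:
\begin{center}
\begin{tabular}{lccc}
\toprule
Rule & \Plu & \TR & \IRV\\
\midrule
First round & $(m,1)$ & $(m,2)$ & $(m,m-1)$\\[2pt]
$\theta_c$ & $\dfrac{m-2}{3m-2}$ & $\dfrac{m-3}{5m-3}$ & $0$\\[6pt]
\bottomrule
\end{tabular}
\end{center}
Every later round has $j=k-1$, hence $\tau=0$. So $\tau\le\theta_c$ for all
rounds of $f$.

\section{Supercritical Regime}\label{sec:super}

We first show that candidate $1$ cannot lose, sincerely or by manipulation,
unless some pool is large enough to match its score $j$ times.

\begin{lemma}\label{lem:necessary}
If $f$ is CM in $P$, then for some $(k,j)$-round of $f$ there are a $k$-set
$K\ni1$, a $j$-set $S\subseteq K\setminus\{1\}$ and a candidate $c\in S$ such
that
\begin{equation}\label{eq:pool}
|U(K,S,c,1)|\ge j\,s(1,K).
\end{equation}
\end{lemma}

\begin{proof}
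There is a profile $Q$, with a winner $c\ne1$, in which all voters who prefer
$1$ to $c$ are sincere: take the manipulated profile if $f(P)=1$, and $Q=P$
otherwise. Consider the round that eliminates $1$ in $Q$. Let $K$ be its set of
candidates and $S\ni c$ its set of survivors. The voters whose favorite in $K$
is $1$ are sincere, so candidate $1$ receives at least $s(1,K)$ votes, and so
does each of the $j$ survivors. A voter outside the pool is sincere and does not
vote for $S$. Hence all the survivors' votes come from the pool.
\end{proof}

Now suppose that $\delta=\theta-\theta_c>0$, and fix a triple $(K,S,c)$ as in
the lemma. The difference $|U(K,S,c,1)|-j\,s(1,K)$ is a sum of $n$ independent
terms in $[-j,1]$, one per voter. The reference ranking is outside this pool, so
each term has mean $(1-\theta)u-jp=g$, which is at most $-j\delta$ by
\eqref{eq:sign}. By Hoeffding's inequality, \eqref{eq:pool} has probability at
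most
\[
e^{-2nj^2\delta^2/(j+1)^2}\le e^{-n\delta^2/2}.
\]
The number of triples is $m-1$ for \Plu, $(m-1)^2$ for \TR, and $(m-1)2^{m-2}$
for IRV. Each of these is at most $m2^m$, so the union bound gives
\begin{equation}\label{eq:super}
\rho(f,m,n,\theta)\le m2^m e^{-n\delta^2/2}.
\end{equation}

\section{Subcritical Regime}\label{sec:sub}

This regime is empty for IRV. Let $f$ be \Plu\ or \TR, whose first round has
$k=m$ and $j=1$ or $j=2$, respectively. The coalition will raise $j$ candidates
to the \emph{quota}
\[
q=1+\max_{x\in C}s(x),
\]
which no candidate reaches under sincere voting.

We prepare a plan against every possible winner $w$. Let $c$ be the smallest
candidate other than $w$. For \Plu, put $U_w=U(C,\{c\},c,w)$. For \TR, let $d$
be the next smallest candidate other than $w$, put $U_w=U(C,\{c,d\},c,w)$, and
let $V_w$ be the set of voters outside $U_w$ who prefer $d$ to $c$.

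\begin{lemma}\label{lem:sufficient}
Let $w=f(P)$. Assume that $|U_w|\ge jq$ and, if $f=\TR$, that $|V_w|+q<n/2$.
Then $f$ is CM in $P$.
\end{lemma}

\begin{proof}
For \Plu, the members of $U_w$ all prefer $c$ to $w$. Let them move $c$ to the
top of their ballots. Then $c$ has at least $q$ votes and nobody else gains a
vote, so $c$ wins.

For \TR, the pool contains the $s(d)<q$ voters who rank $d$ first, and these
keep their ballots. Its other members all prefer $c$ to $w$. Let $q-s(d)$ of
them move $d$ to the top, and let the rest move $c$ to the top. Then $d$ has $q$
votes, $c$ has $|U_w|-q\ge q$, and nobody else gains a vote. So $c$ and $d$ are
the finalists. In the runoff, $d$ receives $q$ votes from the pool and $|V_w|$
from outside it. This is less than $n/2$, so $c$ wins.
\end{proof}

Now suppose that $\delta=\theta_c-\theta>0$, and take $u,p,g$ for the first
round. By \eqref{eq:sign}, $g\ge j\delta$. A voter ranks any given candidate
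first with probability at most $p$, and belongs to $U_w$ with probability at
least $(1-\theta)u$. For \TR, she belongs to $V_w$ exactly when she ranks $c$
below both $w$ and $d$, but does not rank $d$ first. The reference ranking fails
this test because $c<d$, so the probability is
\[
r=(1-\theta)\Bigl(\frac13-\frac1{2m}\Bigr).
\]

Put $\varepsilon=\delta/6$. By Hoeffding's inequality and the union bound,
except with probability at most $3m\,e^{-2n\varepsilon^2}$, all candidates $w$
satisfy
\[
s(w)\le n(p+\varepsilon),\qquad
|U_w|\ge n\bigl((1-\theta)u-\varepsilon\bigr),\qquad
|V_w|\le n(r+\varepsilon),
\]
where the last inequality concerns \TR\ only. We may assume
$n\varepsilon\ge1$, since otherwise
$3m\,e^{-2n\varepsilon^2}>3m\,e^{-1/3}>1$ and there is nothing to prove. Then
$q\le n(p+2\varepsilon)$, and the first condition of
Lemma~\ref{lem:sufficient} holds:
\[
\frac{|U_w|-jq}{n}\ge g-(2j+1)\varepsilon\ge j\delta-3j\varepsilon>0.
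\]
For \TR, \eqref{eq:surplus} reads $g=(1-\theta)\frac{m-3}{2m}-2\theta$, and the
second condition holds too:
\[
\frac12-\frac{|V_w|+q}{n}
\ \ge\ \frac12-r-p-3\varepsilon
\ =\ \frac g3+\frac\theta6-3\varepsilon
\ \ge\ \frac{2\delta}3-\frac\delta2\ >\ 0.
\]
The lemma thus applies whichever candidate wins in $P$, and
\begin{equation}\label{eq:sub}
\rho(f,m,n,\theta)\ge1-3m\,e^{-n\delta^2/18}.
\end{equation}

\section{Phase Transitions and Convergence Speed}\label{sec:main}

Together, \eqref{eq:super} and \eqref{eq:sub} prove the following theorem. It
contains Theorems~3.3, 4.3 and~5.3 of \cite{durand25} and the exponential bounds
of its Section~6.1.

\begin{theorem}\label{thm:main}
Let $f\in\{\Plu,\TR,\IRV\}$, with any tie-breaking rule. Let $m\ge2$, with
$m\ge3$ if $f=\TR$, and let $\theta_c=\theta_c(f,m)$ be given by
\[
\theta_c(\Plu,m)=\frac{m-2}{3m-2},\qquad
\theta_c(\TR,m)=\frac{m-3}{5m-3},\qquad
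\theta_c(\IRV,m)=0.
\]
For every $n\ge1$ and $\theta\in[0,1]$:
\begin{itemize}
\item If $\theta<\theta_c$, then
$\rho(f,m,n,\theta)\ge1-3m\,e^{-n(\theta_c-\theta)^2/18}$.
\item If $\theta>\theta_c$, then
$\rho(f,m,n,\theta)\le m2^m e^{-n(\theta-\theta_c)^2/2}$.
\end{itemize}
In particular, for fixed $m$ and $\theta$, the CM rate tends to $1$ in the first
case and to $0$ in the second as $n\to\infty$.
\end{theorem}

With two candidates, the Two-Round System is Plurality, and with one there is
nothing to manipulate. The theorem also holds if voters cast a new ballot in
each round. Indeed, the proof of Lemma~\ref{lem:necessary} only requires the
voters who prefer $1$ to $c$ to be sincere in every round, and the manipulation
of Lemma~\ref{lem:sufficient} remains available.

Formula \eqref{eq:surplus} explains the difference between the rules. Its
positive term is proportional to $k-j-1$, the number of candidates eliminated
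together with candidate $1$. Sincere votes for these candidates play no part in
the contest between $1$ and the survivors, and this is what gives a coalition
room to act. IRV eliminates one candidate at a time, so the term vanishes.

For IRV, the pool in \eqref{eq:pool} has size $n-s(1,K)$, and the inequality
becomes $s(1,K)\le n/|K|$. Its failure for every $K\ni1$ with $|K|\ge2$ says
exactly that candidate $1$ is a Super Condorcet Winner. Hence the bound for IRV
also holds for any rule that is not CM in the presence of such a winner, like
the variants of IRV listed in \cite{durand25}.

\section{Future Work}\label{sec:future}

The argument of Section~\ref{sec:super} applies to any fixed sequence of rounds:
the CM rate tends to $0$ when $\theta$ exceeds the largest of their values
$\tau(k,j)$. It would be interesting to know for which sequences this bound is
the critical value. The two lemmas may also help in the critical regime of
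Plurality and the Two-Round System, where the surplus is zero and the
fluctuations of the pool become decisive.

\end{document}
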